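# Two-Layer Neural Networks after One Gradient Step under Gaussian Mixtures: Hermite Equivalence beyond the Critical Scale and Its Sharp Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a two-layer network whose first layer takes one gradient step of size $\eta$ on Gaussian mixture data with covariance $\Sigma$, and whose second layer is fitted by ridge regression. Let $n$ be the input dimension and $\eta\|\Sigma\|\asymp n^\beta$. Demir and Doğan (2025) gave an equivalent noisy Hermite polynomial model for $\beta<1$ and asked for an extension to $\beta\in(1,2]$. We show that a quadratic Hermite model, re-centered at a low-dimensional part of the pre-activations, matches the training error up to $n^{-1/2+o(1)}$ for all $\eta,\|\Sigma\|\lesssim n$. For bounded activations it matches the generalization error to the same accuracy. For the original Hermite model, we lower the required degree by up to a factor of two. When labels are uncorrelated with inputs, we extend its validity to a region reaching $\beta=4/3$. Matching lower bounds identify the necessary degree and show where no fixed degree suffices. The differentiability hypothesis previously needed for the generalization error is removed.

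## 1 Introduction

One gradient step on the first layer is a basic tractable model of feature learning (Ba et al., 2022; Damian et al., 2022). Demir and Doğan (2025), henceforth DD, studied it for Gaussian mixtures with large covariance spikes. Their main theorem replaces the activation by its first $l$ Hermite terms plus noise, provided that $\frac{l-2}{l-1}<\beta<\frac{l-1}{l}$.

That theorem leaves three issues. Its degree diverges as $\beta\to1$, and DD pose the range $\beta\in(1,2]$ as an open problem. It does not say whether this degree is needed. Finally, its statement about generalization assumes that a perturbed training objective has a differentiable limit (their assumption A.9).

We address all three.

- We give an explicit equivalent model of degree two, and a conditionally Gaussian one, for $\beta\in[0,2]$ (Theorem 2).
- We prove equivalence with DD's own model at a smaller degree and on a larger region, with a rate and without A.9. Non-zero means, unequal traces and multi-index labels are allowed (Theorem 3).
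- We prove that the resulting thresholds are sharp for two classes of labels (Theorem 4).

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $H_j$ for the probabilist's Hermite polynomials, and $\rho^{\circ j}$ for an entrywise power. An event is *overwhelming* if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\epsilon Y$ is overwhelming for every $\epsilon>0$, uniformly over indices. Constants $c,C>0$ do not depend on $n$.

## 2 Setting

The network is $x\mapsto k^{-1/2}w^T\sigma(Fx)$, where $F\in\mathbb R^{k\times n}$ has rows $f_i$.

**Data model.** Let $U\in\mathbb R^{n\times d}$ have orthonormal columns and put $P=I-UU^T$. We take

$$x=\sqrt\theta\,U\kappa+z,\qquad z\sim\mathcal N(0,P)\ \text{ independent of }(\kappa,y), \tag{1}$$

where $\Sigma=\mathrm{Cov}(x)$ and $\theta=\|\Sigma\|\ge1$.

This contains DD's model, in which $x\sim\sum_c\rho_c\mathcal N(\mu_c,\Sigma_c)$, each $\Sigma_c-I$ has bounded rank, and $y=\sigma_*(\xi^Tx,c)$. To see this, let the columns of $U$ span the means, the spikes and $\xi$.

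**Training procedure.** Given $m$ samples $(\tilde x_\mu,\tilde y_\mu)$, let $o_\mu=k^{-1/2}w^T\sigma(F\tilde x_\mu)$ be the initial outputs. The gradient step produces $\hat F$, with rows

$$\hat f_i=f_i+\frac{\eta w_i}{m\sqrt k}\sum_{\mu=1}^m(\tilde y_\mu-o_\mu)\,\sigma'(f_i^T\tilde x_\mu)\,\tilde x_\mu. \tag{2}$$

With features $\phi(x)=\sigma(\hat Fx)$ and $m$ fresh samples, the second layer $\hat w$ minimizes

$$\frac1{2m}\sum_{\mu=1}^m\big(y_\mu-k^{-1/2}w^T\phi(x_\mu)\big)^2+\frac\lambda2\|w\|^2. \tag{3}$$

**Performance metrics.** The training error $\mathcal T$ is the minimum of (3). The generalization error is $\mathcal G=\frac12\mathbb E_{x,y}(y-k^{-1/2}\hat w^T\phi(x))^2$. A surrogate model keeps $\hat F$ and replaces $\phi$ in both definitions. Its noise is drawn afresh for each training or test sample.

**Scalings of data spread and learning rate.** We set $\theta\asymp n^s$, $\eta\asymp n^r$ and $\beta=s+r$. DD's weighting parameter is $\alpha=r/\beta$.

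## 3 Related Work

**Random features and universality —** Hu and Lu (2023) and Montanari and Saeed (2022) proved Gaussian equivalence for random features, and Dandi et al. (2023) treated mixtures. Under a covariance spike, the degree threshold $1/(1-s)$ appears for kernel regression in Ba et al. (2023). Demir and Doğan (2024) identified the role of input-label correlation for untrained features.

Our comparison argument uses Lindeberg replacement (Korada and Montanari, 2011; El Karoui and Kösters, 2011) and concentration of Lipschitz features (Louart et al., 2018). The version proved here places no bound on the feature means.

**Feature learning —** For isotropic inputs, Moniri et al. (2024) found the degree windows below the maximal learning rate. Conditioning on the learned direction is due to Dandi et al. (2024). Hermite coefficients of a shifted activation were used by Cui et al. (2024), and rigorously by Dandi et al. (2025) for a superlinear gradient batch. These works concern $s=0$ and $\beta\le1$. We borrow both the conditioning and the shifted coefficients.

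**Structured inputs —** Sonthalia et al. (2025) decomposed the gradient under spiked data. The closest results since DD are those of Young et al. (2026, 2027).

The first paper expands the trained feature matrix of a *polynomially truncated* activation, for one Gaussian spike and $\beta<1$. It obtains the cutoff $1/(2(1-\beta))$ and observes that the step shifts neuron variances, an effect that also enters our bound. The second compares ridge regression on that polynomial approximation with a corrected Gaussian surrogate.

Both papers allow an anisotropic bulk, which we do not. Our results concern the errors of the untruncated network, include mixtures and $\|\Sigma\|\asymp n$, and go past $\beta=1$.

## 4 Assumptions

- **(A.1)** $m\asymp k\asymp n\to\infty$, and $d$ is fixed.
- **(A.2)** $s,r\in[0,1]$.
- **(A.3)** The data follow (1). The sub-Gaussian norm of $\kappa$ and each moment of $y$ are bounded uniformly in $n$.
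- **(A.4)** The vectors $f_i\sim\mathcal N(0,I/\mathrm{Tr}\,\Sigma)$ and $w\sim\mathcal N(0,I/k)$ are independent of each other and of the data. We put $b=\sqrt{n/\mathrm{Tr}\,\Sigma}\asymp1$.
- **(A.5)** $\sigma$ is Lipschitz.
- **(A.6)** $1/m\lesssim\lambda\lesssim1$.

**Discussion of assumptions.** DD require $s+r\le1$, whereas (A.2) allows the whole square. Their mixtures with fixed weights satisfy (A.3). So do mixtures with $\|\mu_c\|^2\lesssim\theta$ and noisy labels of bounded moments that depend on several directions. ReLU satisfies (A.5).

Assumption (A.6) covers both a fixed penalty and the scale $\lambda\asymp1/m$ at which the bulk of the features matters. DD's synthetic experiments have $m\lambda=0.1$.

## 5 Main Results

For $\beta>1$, the gradient can have several large directions, so we enlarge the subspace on which we condition. Let $J\ge0$ be the least integer with $r+(J+1)(s-1)/2\le1/2$. If there is none, that is, if $s=1$ and $r>1/2$, let $J=\lceil\log^5n\rceil$. Define

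$$V=\mathrm{span}\Big\{\sum_\mu\tilde y_\mu\,\pi(\tilde\kappa_\mu)\,\tilde z_\mu:\ \pi\text{ a polynomial of degree at most }J\Big\},$$

and let $\Pi$ be the orthogonal projection onto $V$. Then $\dim V\le(J+1)^d$. For $\beta\le1$ we have $J=0$, and $V$ adds only DD's gradient direction to the span of $U$.

Write

$$\hat Fx=a+Bz,\qquad a=\hat F(\sqrt\theta\,U\kappa+\Pi z),\qquad B=\hat F(P-\Pi).$$

Let $B_i$ be the rows of $B$, and put $b_i=\|B_i\|$ and $u_i=B_i^Tz/b_i$. Given the first training stage, the $u_i$ are jointly Gaussian with unit variances. They are independent of the *structure* $\mathcal S=(y,\kappa,\Pi z)$, which determines $a$.

The size of the structure is governed by

$$\delta=n^{-1/4}+\sqrt{\frac\theta n}+\frac\eta n+\sqrt{\frac{\eta\,|\mathbb Ey|}{n}}+\frac{\eta\sqrt\theta\,\|\mathbb E[yx]\|}{n}+\eta\Big(\frac\theta n\Big)^{3/2}. \tag{4}$$

Since $\|\mathbb E[yx]\|\lesssim\sqrt\theta$, we always have $\delta\lesssim1+n^{\beta-1}$.

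**Lemma 1 (Structure+bulk decomposition).** *Under (A.1)–(A.5):*

*(i) $\|B\|\prec1$, $\ |B_i^TB_j|\prec n^{-1/2}$ for $i\ne j$, and $\min_ib_i\ge c$ with overwhelming probability.*

*(ii) $|a_i|\prec\delta$ and $|b_i^2-b^2|\prec\delta^2$.*

*Proof.* Appendix A. ∎

Thus the bulk stays regular even when the structure diverges. We therefore expand each neuron around $a_i$. With $u\sim\mathcal N(0,1)$, put

$$h_{ij}=\mathbb E_u[H_j(u)\,\sigma(a_i+b_iu)],\qquad (h_i^*)^2=\sum_{j\ge3}h_{ij}^2/j!.$$

Let $g\sim\mathcal N(0,I_k)$ be independent noise. The *re-centered Hermite model* is

$$\phi'_i=h_{i0}+h_{i1}u_i+\tfrac12h_{i2}(u_i^2-1)+h_i^*g_i. \tag{5}$$

The *conditional Gaussian model* is

$$\phi'=\nu+\mathsf C^{1/2}g,\qquad \nu=\mathbb E[\phi\mid\mathcal S],\qquad \mathsf C=\mathrm{Cov}(\phi\mid\mathcal S). \tag{6}$$

**Theorem 2 (Equivalence for $\beta\in[0,2]$).** *Assume (A.1)–(A.6). Let $K=1$ if $\sigma$ is bounded and $K=1+\delta$ otherwise, and put $\Gamma=1+K/(k\lambda)$. The errors $\mathcal T',\mathcal G'$ of either model (5) or (6) satisfy*

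$$|\mathcal T-\mathcal T'|\prec n^{-1/2},\qquad |\mathcal G-\mathcal G'|\prec n^{-1/2}\,\Gamma\,(\Gamma+\sqrt{\mathcal G}).$$

*Moreover, $\mathcal G\prec1+K^2/(k\lambda)$.*

*Proof.* Appendix C. ∎

The training errors therefore agree on the whole square. The difference of generalization errors tends to zero in probability in each of these cases:

- $\sigma$ is bounded and $\beta\le2$;
- $\sigma$ is Lipschitz and $\beta<5/4$;
- $\sigma$ is Lipschitz, $\lambda\asymp1$ and $\beta<2$.

For $\lambda\asymp1$ and $\beta=2$, the difference is $o(1+\mathcal G)$.

We next consider DD's model. Let $h_j=\mathbb E[H_j(u)\sigma(bu)]$. Its features are

$$\phi_i'=\sum_{j<l}\frac{h_j}{j!}H_j(\hat f_i^Tx/b)+\Big(\sum_{j\ge l}\frac{h_j^2}{j!}\Big)^{1/2}g_i, \tag{7}$$

and we denote its errors by $\mathcal T_l$ and $\mathcal G_l$.

**Theorem 3 (Equivalent Hermite model).** *Assume (A.1)–(A.6). Fix $l\ge3$ and suppose that $\sqrt n\,\delta^l\le n^{-c}$ for some $c>0$ and all large $n$. Then*

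$$|\mathcal T-\mathcal T_l|+|\mathcal G-\mathcal G_l|\prec\sqrt n\,\delta^l+\delta.$$

*In particular, both differences tend to zero in probability whenever $l\ge3$ and $l\Delta>1$, with $\Delta$ as follows.*

| Labels | $\Delta$ |
|---|---|
| arbitrary | $\min\{1-s,\ 1-r,\ 2(1-\beta)\}$ |
| $\mathbb Ey=0$ | $\Delta_1:=\min\{1-s,\ 2(1-\beta)\}$ |
| $\mathbb E[yx]=0$ | $\min\{1-s,\ 1-r,\ 3-3s-2r\}$ |
| $\mathbb Ey=0$ and $\mathbb E[yx]=0$ | $\Delta_2:=\min\{1-s,\ 2-2r,\ 3-3s-2r\}$ |

*Proof.* Appendix D. ∎

DD need $l(1-\beta)>1$. For $\beta<1$, the first row is always at least $1-\beta$, and it is strictly larger when $0<\alpha<1$.

If $h_2=0$, the models with $l=2$ and $l=3$ coincide, so the linear model is covered as well. In general the plain linear surrogate can give wrong predictions (Young et al., 2027, Example 5.7). DD's proof also treats only $l\ge3$.

The last theorem shows that $\Delta_1$ and $\Delta_2$ are the true thresholds.

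**Theorem 4 (Sharpness).** *Assume (A.1)–(A.6), $\lambda\asymp1/m$ and $\beta<2$. Let $x\sim\mathcal N(0,I+(\theta-1)\gamma\gamma^T)$ with $\|\gamma\|=1$, and let $\kappa=\gamma^Tx/\sqrt\theta$. Let $y=\sigma_*(\kappa)$, where*

$$\sigma_*=\sum_{j\ge\iota}\hat c_jH_j/\sqrt{j!},\qquad \hat c_\iota\ne0,$$

*is a fixed function of polynomial growth. Suppose that either $\iota=1$ and $s>0$, or $\iota=2$ and $s>1/3$.*

*Fix $l\ge3$. Let $\sigma$ and all its derivatives be bounded, with $\liminf_n|h_j|>0$ for $0\le j\le l$. If $l\Delta_\iota<1$, then*

$$\limsup_n\mathbb E\,\mathcal G\le C_0\sum_{j>l}\hat c_j^2,\qquad\text{whereas}\qquad \mathcal G_l\ge\frac12\sum_{j\ge l}\hat c_j^2.$$

*Here $C_0=\frac12\limsup_n\big(1+\|\sigma\|_\infty^2/(m\lambda)\big)^2$.*

*Proof.* Appendix E. ∎

The activation $\sigma=\sin+\cos$ qualifies for every $l$, because $|h_j|=b^je^{-b^2/2}$.

Lipschitz functions are dense in the orthogonal complement of $H_0,\dots,H_{\iota-1}$. Hence there are Lipschitz targets with $\hat c_\iota\hat c_l\ne0$ and $C_0\sum_{j>l}\hat c_j^2\le\hat c_l^2/100$. For these, Markov's inequality gives $\mathcal G_l-\mathcal G\ge\hat c_l^2/4$ with probability at least $0.9$ for large $n$.

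If $\Delta_\iota\le0$, the theorem applies to every $l$. Then $\mathbb E\mathcal G\to0$, while every fixed-degree model has error bounded away from zero on a non-polynomial target.

## 6 Examples and Discussion

**Smaller degrees —** When the mixture components have mean zero and the label depends only on the component, $\mathbb E[yx]=0$. This is DD's classification setting. The table gives the value of $l$ provided by each result. The polynomial degree is $l-1$.

| Labels | $(s,r)$ | $\beta$ | DD | Theorem 3 |
|---|---|---|---|---|
| arbitrary | $(0.37,0.37)$ | 0.74 | 4 | 3 |
| arbitrary | $(0.455,0.455)$ | 0.91 | 12 | 6 |
| classes | $(0.5,0.5)$ | 1 | none | 3 |
| balanced $\pm1$ classes | $(1/3,4/5)$ | 17/15 | none | 3 |
| balanced $\pm1$ classes | $(0.35,0.9)$ | 1.25 | none | 7 |

**The line $\beta=1$ —** For labels correlated with the spike, this line is a true barrier. By Theorem 4, no fixed degree works in general when $s>0$ and $1\le\beta<2$.

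For uncorrelated labels, a finite degree works whenever $r<1$ and $3s+2r<3$. This region contains every point with $\beta=1$ and $0<\alpha<1$, and its supremum of $\beta$ is $4/3$.

**Maximal data spread —** DD's experiment with $\|\Sigma\|=n$ and $\eta$ increasing to $n$ motivated their open problem. These scalings form the edge $s=1$ of the square, where Theorem 2 supplies an equivalent model.

## 7 Conclusion

After re-centering, degree two suffices for all $\eta,\|\Sigma\|\lesssim n$. Without re-centering, the degree is controlled by (4), and Theorem 4 shows that this control is sharp in the worst case for two classes of centered labels.

We have not treated $\lambda=0$ or the boundary $l\Delta=1$. For unbounded activations with $\lambda\asymp1/m$ and $\delta\ge n^{1/4}$, we obtain equivalence of the training error only.

## Note on the Proofs: High-Probability Events

The relation $\prec$ is preserved under polynomially many union bounds. By a diagonal argument, $X\prec Y$ means that $|X|\le n^{o(1)}Y$ on an overwhelming event, with a deterministic $o(1)$. Whenever we condition, we work on such an event.

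If $X\prec Y$, $\mathbb EX^2\le n^C$ and $Y\ge n^{-C}$, then $\mathbb E|X|\prec\mathbb EY$ by Cauchy–Schwarz. The same holds for conditional expectations. Every variable to which we apply this has polynomially bounded moments.

We use four standard facts.

**(F1)** An average of $m$ independent centered variables, each of whose moments is $n^{o(1)}$, is $O_\prec(m^{-1/2})$.

**(F2)** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2L^2}$. A matrix of proportional dimensions with independent centered rows of sub-Gaussian norm at most $L$ has norm $O_\prec(L\sqrt n)$ (Vershynin, 2018).

**(F3)** Let $X_\mu$ be independent positive semidefinite $k\times k$ matrices with $\|X_\mu\|\le R$. Let $\mu_-,\mu_+$ be the extreme eigenvalues of $\sum\mathbb EX_\mu$. Then, for $t\ge e\mu_+$ (Tropp, 2012),

$$\mathbb P\big(\lambda_{\min}(\textstyle\sum X_\mu)\le\mu_-/2\big)\le ke^{-\mu_-/8R},\qquad \mathbb P\big(\|\sum X_\mu\|\ge t\big)\le k(e\mu_+/t)^{t/R}.$$

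**(F4)** If $u,u'$ are jointly Gaussian and standard, with correlation $\rho$, then $\mathbb E[H_i(u)H_j(u')]=j!\,\rho^j\mathbf 1_{i=j}$.

Throughout, $\omega=\eta/k\lesssim1$ and $\vartheta=\sqrt{\theta/n}$, so that $n^{-1/2}\le\vartheta\lesssim1$. Other auxiliary notation is local to each appendix.

## A Proof of the Structure+Bulk Decomposition (Lemma 1)

Put

$$D_i=\eta w_i/\sqrt k,\qquad p_i=\sqrt\theta\,U^Tf_i,\qquad t_i=\|Pf_i\|,\qquad e_i=Pf_i/t_i,$$

and let $\tilde Z$ have rows $\tilde z_\mu$. Gaussian tail bounds give, for $i\neq j$,

$$|D_i|\prec\omega,\quad \|p_i\|\prec\vartheta,\quad |t_i-b|+|e_i^Te_j|+|o_\mu|\prec n^{-1/2},\quad \|F\|\prec1,\quad\|\tilde Z\|\prec\sqrt n.$$

For $o_\mu$, note that it is centered Gaussian given $F$ and the data, with variance $\|\sigma(F\tilde x_\mu)\|^2/k^2\prec1/k$.

**Step 1: removing the large directions.** Let $\psi(a,t)=\mathbb E\sigma'(a+tu)$. Differentiating the Gaussian density gives $|\partial_a^j\psi|\le\|\sigma'\|_\infty t^{-j}\sqrt{j!}$. Define $\zeta_i\in\mathbb R^m$ and $B_i^0\in\mathbb R^n$ by

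$$\zeta_{i\mu}=\tilde y_\mu\big[\sigma'(f_i^T\tilde x_\mu)-\psi(p_i^T\tilde\kappa_\mu,t_i)\big],\qquad B_i^0=Pf_i+\frac{D_i}m\tilde Z^T\zeta_i.$$

In (2), write $\tilde y_\mu\sigma'=\zeta_{i\mu}+\tilde y_\mu\psi$ and expand $\psi(\cdot,t_i)$ at zero to degree $J$. The Taylor polynomial contributes a vector of $V$ to $P\hat f_i$. The remainder is at most

$$C\big(|p_i^T\tilde\kappa_\mu|/t_i\big)^{J+1}\big/\sqrt{(J+1)!}.$$

For fixed $J$, this is $O_\prec(\vartheta^{J+1})$, and $\omega\vartheta^{J+1}\lesssim n^{-1/2}$ by the choice of $J$. For $J=\lceil\log^5n\rceil$, it is at most $1/n$, because $|p_i^T\tilde\kappa_\mu|\le\log^2n$ is overwhelming.

Every $v\in\mathbb R^m$ satisfies $\|D_i\tilde Z^Tv/m\|\prec\omega\|v\|_\infty$. We apply this to the remainder and to the terms containing $o_\mu$, and obtain

$$\|B_i-(P-\Pi)B_i^0\|\prec n^{-1/2}. \tag{8}$$

In Steps 2 and 3 we condition on $F$, $w$ and all $(\tilde\kappa_\mu,\tilde y_\mu)$.

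**Step 2: spectral norm.** The columns of the matrix $(\zeta_{i\mu})$ are independent and centered, with norms $O_\prec(\sqrt k)$.

Let $\rho=(e_i^Te_j)_{ij}$. Schur's inequality for Hadamard products gives $\|\rho^{\circ j}\|\le\|\rho\|\prec1$ for $j\ge1$. By (F4), the covariance of column $\mu$ is therefore at most $\tilde y_\mu^2\|\rho\|\|\sigma'\|_\infty^2I$. Now (F3) gives $\|(\zeta_{i\mu})\|\prec\sqrt n$.

It follows that the matrix with rows $B_i^0$ has norm $O_\prec(1)$. By (8), $\|B\|\prec1$.

**Step 3: inner products.** Fix $i\ne j$. Let $R$ be the projection onto $\mathrm{span}(e_i,e_j)$, and put $n'=n-d-2$. The vectors $\zeta_i,\zeta_j$ are functions of $\tilde ZR$, which is independent of $\tilde Z(P-R)$. For any two functions $v,v'$ of $\tilde ZR$ with values in $\mathbb R^m$, (F1) gives

$$v^T\tilde Z(P-R)\tilde Z^Tv'=n'v^Tv'+O_\prec(\sqrt n\,\|v\|\|v'\|). \tag{9}$$

By (F4), $|\mathbb E\zeta_{i\mu}\zeta_{j\mu}|\prec|e_i^Te_j|$, so $|\zeta_i^T\zeta_j|\prec\sqrt n$ by (F1). The mean of $\zeta_{i\mu}\tilde z_\mu$ is parallel to $e_i$, and (F1) also gives

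$$\frac1mR\tilde Z^T\zeta_i=\ell_ie_i+O_\prec(n^{-1/2}),\qquad \ell_i=\frac{t_i}m\sum_\mu\tilde y_\mu\,\partial_a\psi(p_i^T\tilde\kappa_\mu,t_i). \tag{10}$$

Splitting along $R$ and $P-R$, we conclude that $|(B_i^0)^TB_j^0|\prec n^{-1/2}$ and

$$\|B_i^0\|^2=(t_i+D_i\ell_i)^2+D_i^2\,n'\|\zeta_i\|^2/m^2+O_\prec(n^{-1/2}). \tag{11}$$

We next control the projection onto $V$. Write $V=\mathrm{range}(\tilde Z^TO)$, where $O$ has $n^{o(1)}$ orthonormal columns and is fixed under our conditioning. The Gaussian matrix $\tilde Z^TO$ has least singular value at least $\sqrt n/2$ with overwhelming probability.

For each column $v$ of $O$, we have $\|R\tilde Z^Tv\|\prec1$. Also $|v^T\zeta_i|\prec1$ by Hoeffding's inequality. Hence (9) and (10) yield $|v^T\tilde ZB_i^0|\prec1$. Therefore $\|\Pi B_i^0\|\prec n^{-1/2}$, and (8) becomes

$$\|B_i-B_i^0\|\prec n^{-1/2}.$$

This proves the off-diagonal bound in (i), and shows that (11) also holds for $b_i^2$.

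By (10) and Cauchy–Schwarz, $|\ell_i|\le2\|\zeta_i\|/\sqrt m+O_\prec(n^{-1/2})$. Thus

$$b_i^2\ge(t_i+D_i\ell_i)^2+c(D_i\ell_i)^2-o(1)\ge\frac{c}{1+c}\,t_i^2-o(1),$$

which completes (i).

**Step 4: size of the structure.** Expanding $\partial_a\psi$ at zero and applying (F1) to the labels gives $|\ell_i|\prec|\mathbb Ey|+\vartheta$. By (11),

$$|b_i^2-b^2|\prec n^{-1/2}+\omega|\mathbb Ey|+\omega\vartheta+\omega^2\lesssim\delta^2.$$

Since $V$ is independent of $F$, we have $\|\Pi f_i\|\prec n^{-1/2}$. Also $\|P(\hat f_i-f_i)\|\prec\omega$. Hence $\|\Pi\hat f_i\|\prec\delta$.

Finally, applying (F1) to (2) given $f_i$ yields

$$\sqrt\theta\,U^T\hat f_i=p_i+D_i\theta\Big(\mathbb E_{\kappa,y}[y\,\psi(p_i^T\kappa,t_i)\,\kappa]+O_\prec(n^{-1/2})\Big).$$

The expectation equals $\psi(0,t_i)\mathbb E[y\kappa]+O(\|p_i\|)$, and $\|\mathbb E[y\kappa]\|=\|\mathbb E[yx]\|/\sqrt\theta$. So

$$\sqrt\theta\,\|U^T\hat f_i\|\prec\vartheta+\omega\sqrt\theta\,\|\mathbb E[yx]\|+\omega\theta\vartheta\lesssim\delta.$$

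A fresh sample has $\|\kappa\|+\|\Pi z\|\prec1$, and therefore $|a_i|\prec\delta$. ∎

## B Comparison of Ridge Regressions with Arbitrary Means

Fix $y\in\mathbb R^m$ with $\|y\|\prec\sqrt m$. For $\Phi\in\mathbb R^{m\times k}$, let $T(\Phi)$ and $u(\Phi)$ be the minimum and the minimizer of

$$\frac1{2m}\|y-\Phi u\|^2+\frac12\|u\|^2.$$

Put $\|u\|_\Phi^2=\|u\|^2+\|\Phi u\|^2/m$.

**Lemma 5.** *Let $n^{-1}\le L\lesssim1$ and $n^{-1/2}\le\varepsilon\le1$. Let $\Phi$ and $\Phi'$ each have independent rows. Suppose that every row is a function of a standard Gaussian vector with Lipschitz constant $O_\prec(L)$. Write $M=\mathbb E\Phi$, let $C_\mu,C'_\mu$ be the row covariances, and assume*

$$\|M-\mathbb E\Phi'\|\prec\varepsilon L\sqrt m,\qquad\|C_\mu-C_\mu'\|\prec\varepsilon L^2.$$

*Let $A$ be a deterministic linear map into a Hilbert space with $\|Au\|\le\|u\|_M$. Let $v$ be a deterministic vector with $\|v\|\prec1$, and put $N(\Phi)=\|Au(\Phi)-v\|$. Then $N(\Phi),N(\Phi')\prec1$, and*

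$$|T(\Phi)-T(\Phi')|\prec\varepsilon L,\qquad |N(\Phi)^2-N(\Phi')^2|\prec\varepsilon L\,(L+N(\Phi)).$$

*These bounds are uniform in $M$.*

*Proof.* **Step 1: stability and concentration.** For two matrices $\Phi_1,\Phi_2$, write $u_j=u(\Phi_j)$, $\mathbf e_j=y-\Phi_ju_j$ and $E=\Phi_2-\Phi_1$. The normal equations $mu_j=\Phi_j^T\mathbf e_j$ imply

$$\|u_j\|_{\Phi_j}\le\|y\|/\sqrt m,\qquad\|\mathbf e_j\|\le\|y\|,\qquad 2mT(\Phi_j)=y^T\mathbf e_j.$$

They also give the identities

$$(\Phi_1^T\Phi_1+mI)(u_2-u_1)=E^T\mathbf e_2-\Phi_1^TEu_2, \tag{12}$$

$$2m\big(T(\Phi_2)-T(\Phi_1)\big)=-\mathbf e_1^TEu_2-\mathbf e_2^TEu_1. \tag{13}$$

Pairing (12) with $u_2-u_1$ gives $\|u_2-u_1\|_{\Phi_1}\le2\|E\|\|y\|/m$. Moreover,

$$\|Au\|\le\big(1+\|\Phi_1-M\|/\sqrt m\big)\|u\|_{\Phi_1}. \tag{14}$$

So on a spectral ball of radius $n^{o(1)}\sqrt m$ around $M$, both $T$ and $N$ are $O_\prec(1)$ and have Lipschitz constant $O_\prec(m^{-1/2})$. By (F2), $\Phi$ and $\Phi'$ lie in such a ball with overwhelming probability.

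Shifting $\Phi'$ to have mean $M$ changes $T$ and $N$ by $O_\prec(\varepsilon L)$. We may therefore assume $\mathbb E\Phi'=M$.

Extend $T$ and $N$ from the ball to globally Lipschitz functions. By (F2), for either matrix,

$$|T-\mathbb ET|+|N-\mathbb EN|\prec Lm^{-1/2},\qquad |N^2-\mathbb EN^2|\prec Lm^{-1/2}N+L^2/m.$$

It now suffices to show that $\mathbb ET$ and $\mathbb EN^2$ differ between the two matrices by $O_\prec(\varepsilon L^2)$. Indeed, writing $N'=N(\Phi')$, this gives $|N^2-N'^2|\prec\varepsilon L(L+N+N')$, which forces $N'\prec N+L$.

**Step 2: one row.** Take $\Phi$ and $\Phi'$ independent. Form $\Phi(t)$ by taking each row independently from $\Phi'$ with probability $t$, and from $\Phi$ otherwise. The $t$-derivative of the expectation of $T$ or $N^2$ is the sum over $\mu$ of the expected change when row $\mu$ is switched from the first law to the second.

Fix $\mu$, and let $\nu$ be row $\mu$ of $M$. Let $\Phi_0$ be $\Phi(t)$ with that row replaced by $\nu$. Set

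$$Q=(\Phi_0^T\Phi_0+mI)^{-1},\quad u_0=u(\Phi_0),\quad e_0=y_\mu-\nu^Tu_0,\quad g_0=A^*(Au_0-v).$$

Now replace the row by $\nu+\zeta$, where $\zeta$ has either centered law and is independent of $\Phi_0$. Let $u$ be the new minimizer and $e$ its $\mu$-th residual. Put

$$\tau=\zeta^Tu,\quad\tau_0=\zeta^Tu_0,\quad q=\zeta^TQ\zeta,\quad\chi=\zeta^TQ\nu,\quad h=\nu^TQ\nu\in[0,1].$$

With $T_0=T(\Phi_0)$, identities (12) and (13) become

$$u-u_0=eQ\zeta-\tau Q\nu,\qquad T-T_0=-\frac{e_0\tau+e\tau_0}{2m}. \tag{15}$$

Pairing the first identity with $\zeta$ and with $\nu$ yields

$$(1+\chi)\tau-qe=\tau_0,\qquad(1-h)\tau+(1+\chi)e=e_0. \tag{16}$$

The determinant of this system is $\mathcal D=(1+\chi)^2+q(1-h)$.

We have $\|Q\|\le1/m$ and $\|Q\nu\|\le m^{-1/2}$. By (14), $\|AQ^{1/2}\|\prec m^{-1/2}$. Hence

$$\|AQ\|+\|Qg_0\|\prec1/m,\qquad\|AQ\nu\|\prec m^{-1/2}.$$

Applying (F2) to linear forms in $\zeta$ gives

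$$|\tau_0|\prec L,\quad|\chi|\prec Lm^{-1/2},\quad|g_0^TQ\zeta|\prec L/m,\quad|\langle AQ\zeta,AQ\nu\rangle|\prec Lm^{-3/2}.$$

Let $\bar q=\mathrm{Tr}(QC_\mu)\prec L^2$ and $\bar p=\mathrm{Tr}(QA^*AQC_\mu)\prec L^2/m$. Apply (F2) to $\|Q^{1/2}\zeta\|$ and $\|AQ\zeta\|$, and use the covariance hypothesis. Under either law,

$$|q-\bar q|\prec\varepsilon L^2,\qquad\big|\|AQ\zeta\|^2-\bar p\big|\prec\varepsilon L^2/m.$$

Let $(\bar\tau,\bar e)$ solve (16) with $(\chi,q)$ replaced by $(0,\bar q)$, and put $\varrho=1+|e_0|$. Both determinants are at least $1/2$ with overwhelming probability. Solving the two systems, and then subtracting them, gives

$$|e|+|\bar e|\prec\varrho,\quad|\tau|+|\bar\tau|\prec L\varrho,\quad|e-\bar e|\prec\varepsilon L\varrho,\quad|\tau-\bar\tau|\prec\varepsilon L^2\varrho.$$

Substituting into (15), with $N_0=N(\Phi_0)$, we obtain

$$T-T_0=-\frac{e_0\bar\tau+\bar e\tau_0}{2m}+O_\prec(\varepsilon L^2\varrho^2/m),$$

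$$N^2-N_0^2=2\bar e\,g_0^TQ\zeta-2\bar\tau\,g_0^TQ\nu+\bar e^2\bar p+\bar\tau^2\|AQ\nu\|^2+O_\prec\Big(\varepsilon L^2\big(\varrho^2/m+\varrho\,|g_0^TQ\nu|\big)\Big).$$

The variables $\bar e,\bar\tau$ are affine in $\tau_0$, with slopes of modulus at most one. Their coefficients are the same for both laws. So each main term is a polynomial of degree two in $\zeta$, whose quadratic part has nuclear norm $O_\prec(1/m)$. Its expectations under the two laws differ by $O_\prec(\varepsilon L^2/m)$.

**Step 3: summing over rows.** We attach the index $\mu$ to the quantities of Step 2. By Cauchy–Schwarz, it remains to prove

$$\sum_\mu\varrho_\mu^2\prec m,\qquad\sum_\mu(g_0^TQ\nu)_\mu^2\prec1/m. \tag{17}$$

Apply Step 2 with $\nu+\zeta=\phi_\mu$, the actual row of $\Phi(t)$. Then $u=u(\Phi(t))$ does not depend on $\mu$, and $e=e_\mu$ is its $\mu$-th residual. By (16), $\varrho_\mu\prec1+|e_\mu|$. Since $\sum_\mu e_\mu^2\le\|y\|^2$, the first bound follows.

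Let $\hat Q=(\Phi(t)^T\Phi(t)+mI)^{-1}$ and $g=A^*(Au-v)$. Multiplying by $\hat Q^{-1}=Q^{-1}+\phi_\mu\phi_\mu^T-\nu\nu^T$ verifies that

$$(1+\chi)Q\nu+(1-h)Q\zeta=\mathcal D\,\hat Q\phi_\mu.$$

Hence $|g_0^TQ\nu|\prec|g_0^T\hat Q\phi_\mu|+1/m$. By (14) and (15),

$$|(g-g_0)^T\hat Q\phi_\mu|\le\|A(u-u_0)\|\,\|A\hat Q\phi_\mu\|\prec\varrho_\mu/m.$$

Finally, $\sum_\mu(g^T\hat Q\phi_\mu)^2\le g^T\hat Qg\prec1/m$. Together these prove (17), uniformly in $t$. Integrating over $t\in[0,1]$ completes the proof. ∎

## C Proof of Theorem 2

Condition on the first training stage. Put $L=(k\lambda)^{-1/2}$ and $u=\sqrt\lambda\,w$. Then (3) is the problem of Appendix B with rows $L\phi(x_\mu)$. The network's test error at weights $u$ is $\mathcal G(u)$, where

$$2\mathcal G(u)=\mathbb E(y-Lu^T\nu)^2+L^2u^T\mathbb E[\mathsf C]\,u. \tag{18}$$

The same formula holds for a surrogate, with its conditional moments $\nu',\mathsf C'$.

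Given $\mathcal S$, the label is fixed. By Lemma 1, $\phi$ is then an $O_\prec(1)$-Lipschitz function of a Gaussian vector. In particular $\|\mathsf C\|\prec1$, uniformly in $\mathcal S$.

**Step 1: the training sample controls the test norm.** By Lemma 1, $\|\nu\|^2\le kR$ is overwhelming for some deterministic $R=n^{o(1)}K^2$. Let

$$\bar\nu=\nu\mathbf 1\{\|\nu\|^2\le kR\},\qquad S=\mathbb E\bar\nu\bar\nu^T,\qquad\tau=R\log^2n.$$

Then $\|\mathbb E\nu\nu^T-S\|\le1$ for large $n$. The matrices

$$(S+\tau I)^{-1/2}(\bar\nu_\mu\bar\nu_\mu^T+\tau I)(S+\tau I)^{-1/2}$$

are independent, have mean $I$, and have norm at most $1+k/\log^2n$. By (F3), the event

$$S\preceq\frac2m\sum_\mu\nu_\mu\nu_\mu^T+\tau I$$

is overwhelming. Let $M$ have rows $L\nu_\mu$. On this event, for all $u$,

$$\mathbb E(Lu^T\phi)^2\le\Lambda\|u\|_M^2,\qquad\Lambda=n^{o(1)}(1+L^2K^2)\ge1. \tag{19}$$

**Step 2: comparison.** Let $n^{-1/2}\le\varepsilon\le1$, and suppose that a surrogate satisfies

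$$\|\nu-\nu'\|+\|\mathsf C-\mathsf C'\|\prec\varepsilon. \tag{20}$$

Condition also on the structures of the $m$ training samples.

Model (6) is Lipschitz in $g$. Model (5) is a polynomial in $u_i$ whose non-constant coefficients are $O_\prec(1)$, because $\sum_{j\ge1}h_{ij}^2/j!\le\|\sigma'\|_\infty^2b_i^2$. For such a model, clip each $u_i$ at $\pm\log n$.

With overwhelming probability, clipping changes no training feature. It changes the conditional moments by less than any negative power of $n$. The clipped features are $O_\prec(1)$-Lipschitz, since $\|\mathrm{diag}(b_i)^{-1}B\|\prec1$.

Apply Lemma 5 in $L^2$ of the test distribution, with $Au=\Lambda^{-1/2}Lu^T\phi$ and $v=\Lambda^{-1/2}y$. Its hypothesis on $A$ is (19). Let $u'$ be the surrogate's fitted weights. Since $\Lambda L^2\prec\Gamma^2$, we get

$$|\mathcal T-\mathcal T'|\prec\varepsilon,\qquad\mathcal G+\mathcal G(u')\prec\Lambda,\qquad|\mathcal G-\mathcal G(u')|\prec\varepsilon\Gamma(\Gamma+\sqrt{\mathcal G}). \tag{21}$$

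Because $\|u'\|\prec1$, equations (18) and (20) also give

$$|\mathcal G(u')-\mathcal G'|\prec\begin{cases}\varepsilon&\text{if }\nu'=\nu,\\ \varepsilon\sqrt\Lambda&\text{in general.}\end{cases} \tag{22}$$

**Step 3: matching moments.** Model (6) matches both moments exactly.

For model (5), let $\rho_{ij}=B_i^TB_j/(b_ib_j)$. By Lemma 1, $|\rho_{ij}|\prec n^{-1/2}$ for $i\ne j$, and $\|\rho\|+\|\rho^{\circ2}\|\prec1$.

Consider any features that, given $\mathcal S$, are functions of the $u_i$ plus independent noise. Let $v_i\prec1$ be their variances. Let $\mathsf H_j$ be the diagonal matrix of their $j$-th Hermite coefficients. By (F4), their covariance is

$$\mathrm{diag}(v_i)+\mathsf H_1(\rho-I)\mathsf H_1+\tfrac12\mathsf H_2(\rho^{\circ2}-I)\mathsf H_2+E, \tag{23}$$

where $E_{ii}=0$ and $|E_{ij}|\le|\rho_{ij}|^3\sqrt{v_iv_j}$. Thus $\|E\|\le\|E\|_F\prec n^{-1/2}$.

The network and model (5) have the same $\nu$, $v_i$, $\mathsf H_1$ and $\mathsf H_2$. So (20) holds with $\nu'=\nu$ and $\varepsilon=n^{-1/2}$. The theorem follows from (21) and (22). ∎

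## D Proof of Theorem 3

The hypothesis makes $\delta$ polynomially small, so $K,\Gamma,\Lambda\prec1$. Let $\sigma_l$ be the polynomial part of (7), and define

$$R(a,v)=\mathbb E_u\big[(\sigma-\sigma_l)(a+\sqrt v\,u)\big].$$

This function is smooth for $v>0$, with derivatives bounded uniformly in $n$ near $(0,b^2)$. It solves the heat equation $\partial_vR=\frac12\partial_a^2R$. For $j<l$,

$$\partial_a^jR(0,b^2)=b^{-j}\,\mathbb E[H_j(u)(\sigma-\sigma_l)(bu)]=0.$$

Hence $\partial_a^j\partial_v^iR(0,b^2)=0$ whenever $j+2i<l$. Near $(0,b^2)$, Taylor's theorem gives

$$|R(a,v)|\le C\big(|a|+|v-b^2|^{1/2}\big)^l.$$

Since $\nu_i-\nu_i'=R(a_i,b_i^2)$, Lemma 1(ii) yields $\|\nu-\nu'\|\prec\sqrt n\,\delta^l$.

For both the network and (7), the conditional variance and the first two Hermite coefficients of neuron $i$ are smooth functions of $(a_i,b_i)$. These functions agree at $(0,b)$. For the coefficients this uses $l\ge3$, and for the variance it uses the choice of noise in (7). They therefore differ by $O_\prec(\delta)$, and (23) gives $\|\mathsf C-\mathsf C'\|\prec\delta$.

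So (20) holds with $\varepsilon=\sqrt n\,\delta^l+\delta$. Model (7) is a polynomial in $u_i$ with coefficients $O_\prec(1)$, so the clipping argument applies. Equations (21) and (22) give the stated bound.

In each row of the table, (4) gives $\delta\lesssim n^{-1/4}+n^{-\Delta/2}$. Thus $\sqrt n\,\delta^l$ is polynomially small when $l\ge3$ and $l\Delta>1$. ∎

## E Proof of Theorem 4

**The Hermite model.** Given $\kappa$, the conditional mean of any predictor built from (7) is a polynomial in $\kappa$ of degree less than $l$. Jensen's inequality and orthogonality give $2\mathcal G_l\ge\sum_{j\ge l}\hat c_j^2$.

**Step 1: reduction to approximation.** We use the classical leave-one-out bound (Zhang, 2003; Mourtada and Rosasco, 2022), and include its proof. Fit $m+1$ samples by minimizing

$$\sum_\mu(y_\mu-c^T\phi_\mu)^2+mk\lambda\|c\|^2.$$

Deleting one sample gives problem (3). By the Sherman–Morrison formula, the deleted sample's residual is at most $1+\|\sigma\|_\infty^2/(m\lambda)$ times its residual in the full fit, in absolute value. Exchangeability and optimality of the full fit then give

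$$2\,\mathbb E[\mathcal G\mid\hat F]\le\Big(1+\frac{\|\sigma\|_\infty^2}{m\lambda}\Big)^2\inf_c\Big\{\mathbb E_{x,y}(y-c^T\phi)^2+k\lambda\|c\|^2\Big\}.$$

Since $k\lambda\asymp1$, it suffices to construct, for each $0\le j\le l$, a vector $c$ depending only on the first stage such that

$$\mathbb E\|c\|^2\to0,\qquad\mathbb E(c^T\phi-C_j\kappa^j)^2\to0, \tag{24}$$

where $C_j$ is deterministic and $|C_j|\asymp1$. A linear combination of these vectors approximates the degree-$l$ projection of $\sigma_*$.

**Step 2: weights on selected neurons.** We use the notation of Appendix A with $U=\gamma$. The variables

$$p_i\sim\mathcal N(0,b^2\vartheta^2),\qquad D_i\sim\mathcal N(0,\omega^2),\qquad f_i^\perp=Pf_i$$

are independent. Omit the $o_\mu$ from (2) for now. A neuron with parameters $(p,D,f^\perp)$ then has pre-activation

$$Z=p\kappa+(f^\perp)^Tz+D\,Y(p),$$

where

$$Y(p)=\frac1m\sum_\mu\tilde y_\mu\,\sigma'\big(p\tilde\kappa_\mu+(f^\perp)^T\tilde z_\mu\big)\,(\theta\tilde\kappa_\mu\kappa+\tilde z_\mu^Tz).$$

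The part of $Y$ containing $z$ is conditionally Gaussian with standard deviation $O_\prec(1)$. The same is true of each of its $p$-derivatives.

Let $\chi$ be a smooth probability density supported in $[1,2]$, and write $\chi_A(t)=A^{-1}\chi(t/A)$. We will choose scales $A\le\vartheta$ and $H\le\omega$, and a function $W$ supported in $[A,2A]\times[H,2H]$. On this rectangle, the density $\varphi$ of $(p_i,D_i)$ is $\gtrsim1/(\vartheta\omega)$. Put

$$c_i=\frac{W(p_i,D_i)}{k\,\varphi(p_i,D_i)},\qquad\text{so that}\qquad\mathbb E\|c\|^2\lesssim\frac{\vartheta\omega}k\int W^2. \tag{25}$$

Given the first batch and $x$, the terms of $\sum_ic_i\sigma(Z_i)$ are independent. Their sum has variance at most $\|\sigma\|_\infty^2\mathbb E\|c\|^2$ and mean

$$I=\int W(p,D)\,\mathbb E_{f^\perp}\sigma(Z)\,dp\,dD.$$

We will use the estimate

$$\mathbb E_{f^\perp}\sigma^{(j)}((f^\perp)^Tz)=b^{-j}h_j+O_\prec(n^{-1/2}).$$

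Define $g=\beta-1+(\iota-1)(s-1)/2$, so that $\omega\theta\vartheta^{\iota-1}\asymp n^g$. The hypotheses give $g<1$ and $\Delta_\iota=\min\{1-s,-2g\}$.

**Step 3: the case $1-s<-2g$.** Here $\beta<1$ and $l(1-s)<1$. Take

$$A=\vartheta,\qquad H=\omega,\qquad W=\chi_H(D)\,(-\partial_p)^j\chi_A(p).$$

By (25), $\mathbb E\|c\|^2\lesssim n^{j(1-s)-1}$, which is polynomially small.

On the support of $W$, we have $|p\kappa|\prec\vartheta$ and $|D\,\partial_p^iY|\prec n^{\beta-1}$ for $0\le i\le j$. Both bounds are polynomially small. Integrating by parts in $p$ gives

$$I=\int\chi_A\chi_H\,\mathbb E_{f^\perp}\partial_p^j[\sigma(Z)]\,dp\,dD=b^{-j}h_j\kappa^j+o(1)\quad\text{in }L^2.$$

**Step 4: the case $-2g\le1-s$.** Here $-2gl<1$. For a small $\epsilon>0$, take

$$A=\vartheta n^{-\epsilon},\quad\Theta=\theta A^{\iota-1},\quad H=\min\{\omega,\ n^{-\epsilon}/\Theta\},\quad W=\Theta^{-j}\chi_A(p)\,(-\partial_D)^j\chi_H(D).$$

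By (25),

$$\mathbb E\|c\|^2\lesssim\frac{n^\epsilon\omega}{kH}(H\Theta)^{-2j}.$$

If $g<0$, then $H=\omega$ and $H\Theta\gtrsim n^{g-\epsilon}$, so the bound is $O(n^{-1-2gl+(2l+1)\epsilon})$.

If $g\ge0$, then $H\Theta\asymp n^{-\epsilon}$ and $\omega/H\lesssim n^{g+\epsilon}$, so the bound is $O(n^{g-1+(2l+2)\epsilon})$.

In both cases it is polynomially small once $\epsilon$ is small enough.

Next apply (F1) to $Y(p)$, and expand $\psi$ at zero. When $\iota=2$, the constant term drops out because $\mathbb E[y\kappa]=0$. For $p\in[A,2A]$ we obtain

$$\frac{Y(p)}\Theta=c_*\Big(\frac pA\Big)^{\iota-1}\kappa+O_\prec\Big(A+\frac{n^{-1/2}+\theta^{-1}}{A^{\iota-1}}\Big),\qquad c_*=b^{-\iota}h_\iota\,\mathbb E[y\kappa^\iota].$$

Here $|c_*|\asymp1$. For small $\epsilon$, the error is polynomially small: this uses $s>0$ when $\iota=1$, and $s>1/3$ when $\iota=2$.

On the support of $W$, we also have $|p\kappa|+|DY(p)|\prec n^{-\epsilon}$. Integrating by parts in $D$ gives

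$$I=\int\chi_A\chi_H\,\mathbb E_{f^\perp}\big[(Y/\Theta)^j\sigma^{(j)}(Z)\big]\,dp\,dD=C_j\kappa^j+o(1)\quad\text{in }L^2,$$

where $C_j=c_*^jb^{-j}h_j\int t^{j(\iota-1)}\chi(t)\,dt$ satisfies $|C_j|\asymp1$.

**Step 5: restoring the initial outputs.** We have

$$\frac1m\sum_\mu o_\mu\sigma'(f_i^T\tilde x_\mu)\tilde\kappa_\mu=\frac1{\sqrt k}\sum_{i'}w_{i'}\cdot\frac1m\sum_\mu\sigma(f_{i'}^T\tilde x_\mu)\,\sigma'(f_i^T\tilde x_\mu)\,\tilde\kappa_\mu.$$

Given $F$, the inner average has mean $O(|p_i|+|p_{i'}|)$, because $\kappa$ is centered and independent of $z$. By (F1), the average is $O_\prec(\vartheta)$. It is independent of $w$, so the whole expression is $O_\prec(\vartheta n^{-1/2})$.

The corresponding sum with $\tilde z_\mu^Tz$ in place of $\tilde\kappa_\mu$ is $O_\prec(n^{-1/2})$, since it is Gaussian in $z$ and $\|(o_\mu)\|\prec1$.

For every neuron with $c_i\ne0$, restoring the $o_\mu$ therefore changes the pre-activation by

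$$O_\prec\big(H(1+\theta\vartheta)\,n^{-1/2}\big)=O_\prec(n^{-1/2}),$$

as $H\theta\vartheta\lesssim1$ in both cases. The prediction changes by $O_\prec(n^{-1/2}\|c\|_1)=O_\prec(\|c\|)$. This tends to zero in $L^2$, because $\mathbb E\|c\|^2$ is polynomially small. Thus (24) holds, and the theorem follows. ∎
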